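\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Proposition,numberwithin=section]{prop}
\declaretheorem[name=Assumption,numberwithin=section]{ass}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1}.}

\title{One Inequality Shows that Curated Self-Consuming\\ Generative Models Optimize Human Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model that is repeatedly retrained on the outputs its users select drifts towards what those users prefer. \citet{ferbach2024} made this precise. If each retained sample is chosen among $K$ candidates by a Bradley--Terry rule, the model converges in Kullback--Leibler divergence to the initial model conditioned on the reward maximizers, provided these have positive initial mass. Their proof first establishes convergence of the expected exponential reward, and then transfers it to the distribution by comparing level sets. We give a direct proof of a few lines under the same hypotheses. After division by the mass of the maximizers, the density is constant in time on the maximizers and decays geometrically at every other point. One elementary inequality shows this, and dominated convergence concludes. The proof needs neither a reward gap nor a lower bound on the reward, and it gives an explicit bound at every retraining step.
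\end{abstract}

\section{Introduction}

The outputs of generative models now circulate on the Web, where they are collected to train later models. Such self-consuming loops can degrade a model \citep{shumailov2023,alemohammad2024}, although enough real data can keep them stable \citep{bertrand2024}. The outputs that circulate are also selected: a user looks at several generations and keeps one.

\citet{ferbach2024} modeled this selection as a discrete choice among $K$ samples, governed by a reward $r$. Their main convergence result (Theorem~2.1 in the July 2024 arXiv version, whose numbering we use) says that the fully synthetic loop converges to the initial model conditioned on the top level set of $r$. In the limit $K\to\infty$ this is easy, since the model after $t$ steps is proportional to $p_0e^{tr}$. For finite $K$, the reweighting depends on the whole current distribution, and that formula is lost.

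The original proof handles finite $K$ in five steps: a variance inequality for the exponential reward, a monotonicity lemma for upper level sets, convergence of the expected exponential reward, a lemma comparing the mass gained by two level sets, and an $\varepsilon$--$\delta$ argument with a time-dependent threshold. We show that all five can be dropped by comparing each point directly with a maximizer.

\xhdr{Main contributions}
\begin{itemize}
\item We prove the convergence theorem at full strength, with an explicit bound (Theorem~\ref{thm:main}). The whole proof is in Appendix~\ref{app:main}. It uses only the update rule~\eqref{eq:update} and dominated convergence.
\item We show that the same comparison gives reward maximization when the maximizers have no mass (Proposition~\ref{prop:reward}), rates of convergence (Proposition~\ref{prop:rates}), and convergence for the noisy curators of \citet{zhao2025} (Proposition~\ref{prop:noise}). None of these is used to prove the theorem.
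\end{itemize}

\section{Iterative retraining under curation}

We recall the model of \citet{ferbach2024}, state the convergence theorem in Section~\ref{sec:main}, and give by-products of its proof in Section~\ref{sec:more}.

\xhdr{Notation and conventions}
The model at step $t\ge0$ has density $p_t$ and law $\sP_t$. Densities are taken on $\sR^d$, although any $\sigma$-finite measure space would do. The reward $r$ is measurable and real-valued. We fix an integer $K\ge2$, since for $K=1$ nothing is selected and the model never changes. The following is Assumption~2.1 of \citet{ferbach2024}, and is in force throughout.

\begin{ass}\label{ass:bounded}
The essential supremum $r_*$ of $r$ under $\sP_0$ is finite. That is, $r\le r_*$ holds $\sP_0$-almost surely, and $\sP_0(r\ge r_*-\varepsilon)>0$ for every $\varepsilon>0$.
\end{ass}

We define the \emph{weight} of a sample, the set of maximizers, and its mass by
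\[
w(x):=e^{r(x)-r_*},\qquad M:=\{x: w(x)=1\},\qquad a_t:=\sP_t(M).
\]

\xhdr{Discrete $K$-choice model}
At step $t$, a user sees independent samples $x_1,\dots,x_K\sim p_t$ and keeps one of them, called $\hat x$. Following \citet{bradley1952} and \citet{luce1959}, the $k$-th sample is kept with probability
\begin{equation}\label{eq:choice}
\frac{e^{r(x_k)}}{\sum_{j=1}^K e^{r(x_j)}}=\frac{w(x_k)}{\sum_{j=1}^K w(x_j)}.
\end{equation}

\xhdr{Self-consuming loop}
The next model is fitted to $\hat x$ by maximum likelihood over all distributions. As in \citet{ferbach2024}, this means that $p_{t+1}$ is the density of $\hat x$. Let $S_t:=w(x_2)+\dots+w(x_K)$ be the total weight of the rivals of $x_1$. By symmetry among the candidates, every measurable set $A$ satisfies
\[
\sP_{t+1}(A)=K\,\E\left[\one_A(x_1)\frac{w(x_1)}{w(x_1)+S_t}\right].
\]
Since $S_t$ is independent of $x_1$, we recover their update rule:
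\begin{equation}\label{eq:update}
\boxed{\;p_{t+1}(x)=p_t(x)\,h_t(w(x)),\qquad h_t(u):=\E\left[\frac{Ku}{u+S_t}\right].\;}
\end{equation}
In particular, the set $\{r>r_*\}$ is null for every $\sP_t$. We discard it, so that $0<w\le1$ and $0<S_t\le K-1$.

\subsection{Convergence of retraining on curated samples only}\label{sec:main}

When $a_0>0$, let $p_*:=p_0\one_M/a_0$ be the initial model conditioned on $M$. The limit below is Theorem~2.1 of \citet{ferbach2024}, with the same hypotheses.

\begin{restatable}{thm}{mainthm}\label{thm:main}
Suppose that $a_0=\sP_0(r=r_*)>0$, and let $c:=a_0/K^2$. Then
\[
\KL(p_*\|p_t)\;\le\;\log\frac{\E_{p_0}\big[(1-c+cw)^t\big]}{a_0}\;\xrightarrow{t\to\infty}\;0 .
\]
\end{restatable}

\xhdr{Discussion}
The proof follows the ratio $p_t(x)/a_t$, which each step multiplies by $h_t(w(x))/h_t(1)$. Outside $M$ this factor is less than $1$, and the only issue is to keep it away from $1$ as $t$ grows. It could approach $1$ if the rivals became so weak that any given sample would beat them. This cannot happen, because each rival is a maximizer with probability $a_t\ge a_0$. The factor need not be bounded away from $1$ uniformly in $x$, so rewards close to $r_*$ require no separate treatment.

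\xhdr{Connection with RLHF}
\citet{ferbach2024} observed that for $K\to\infty$ the model at step $t$ is proportional to $p_0w^t$. This is the optimum of reinforcement learning from human feedback (RLHF) with KL penalty $1/t$, and the corresponding divergence is exactly $\log(\E_{p_0}[w^t]/a_0)$. Theorem~\ref{thm:main} thus says that the loop with $K$ candidates converges at least as fast as this RLHF path does for the softened reward $\log(1-c+cw)$.

\subsection{Reward maximization, rates and noisy curation}\label{sec:more}

If $a_0=0$, then $p_*$ is undefined, but the reward is still maximized. This is Lemma~2.2 of \citet{ferbach2024}. We obtain its limits by comparing each point with a near-maximizer. For its one-step inequality we reproduce their computation.

\begin{restatable}{prop}{rewardprop}\label{prop:reward}
Under Assumption~\ref{ass:bounded} alone,
\[
\E_{p_{t+1}}[e^{r}]\ge\E_{p_t}[e^{r}]+\frac{K-1}{K}\,\frac{\Var_{p_t}[e^r]}{e^{r_*}},\qquad
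\E_{p_t}[e^r]\to e^{r_*},\qquad \Var_{p_t}[e^r]\to0 .
\]
\end{restatable}

The bound of Theorem~\ref{thm:main} has a lower counterpart of the same form. Together they show that the speed of convergence is set by the initial mass of the nearly optimal samples.

\begin{restatable}{prop}{ratesprop}\label{prop:rates}
Suppose that $a_0>0$. Then $\KL(p_*\|p_t)\ge\log(\E_{p_0}[w^t]/a_0)$ for all $t$. If moreover $\sP_0(0<r_*-r\le\varepsilon)=\Theta(\varepsilon^\alpha)$ as $\varepsilon\to0$, for some $\alpha>0$, then $\KL(p_*\|p_t)=\Theta(t^{-\alpha})$.
\end{restatable}

Finally, the argument uses little about the rule~\eqref{eq:choice}. It also covers the finite-pool model of \citet{zhao2025}, in which the perceived rewards are noisy. No moment condition on the noise is needed.

\begin{restatable}{prop}{noiseprop}\label{prop:noise}
Suppose that the user instead keeps $x_k$ with probability proportional to $\xi_ke^{r(x_k)}$, where $\xi_1,\dots,\xi_K$ are i.i.d.\ with a fixed law on $(0,\infty)$ and are independent of the candidates. If $a_0>0$, then $\KL(p_*\|p_t)\to0$.
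\end{restatable}

\section{Related work}

\xhdr{Iterative retraining on curated data}
The model, the update rule~\eqref{eq:update}, the convergence theorem and the identity $\KL(p_*\|p_t)=-\log a_t$ are due to \citet{ferbach2024}. What we replace is their proof that $a_t\to1$, which rests on their Lemmas~2.2, A.2 and~A.4. Their results on mixing in real data concern a different recursion and are not treated here. \citet{zhao2025} extend KL convergence to noisy curators and also study convergence with real data. We have compared our results with their setting and conclusions, but not with the details of their proofs. \citet{falahati2026} consider several rewards. In the large-$K$ regime they obtain geometric decay outside the near-optimal regions, assuming that the multiplier there is uniformly below $1$.

\xhdr{Contraction of odds}
Following the ratio of one type to a fitter type is a classical device in selection dynamics \citep{hofbauer1998}, and convergence of infinite-population selection schemes has been studied in evolutionary computation \citep{zhang2004}. The closest result to our key inequality is the odds contraction of \citet[Proposition~3.1]{wei2026}. In our notation, they show that if all rewards lie in an interval of length $R$ and $r(y)-r(x)\ge\Delta>0$, then
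\[
\frac{h_t(w(x))}{h_t(w(y))}\le1-\frac{(1-e^{-\Delta})(K-1)}{e^{R}+K-1}.
\]
Their Theorem~3.3 uses this to prove local convergence under evolving preferences, on a finite space with a reward gap (they defer continuous spaces to an appendix). For bounded rewards, their inequality could take the place of our inequality~\eqref{eq:key}. It gives no contraction as $R\to\infty$, however, and Theorem~\ref{thm:main} allows rewards that are unbounded below. We reach this generality by bounding the weight of the rivals only on average, through the mass of the maximizers. Iterating pointwise before integrating then removes the need for a gap.

\section{Examples}

\xhdr{Rewards with a gap}
Suppose that $a_0>0$ and that $r\le r_*-\Delta$ outside $M$ for some $\Delta>0$, as for a reward with finitely many values. Theorem~\ref{thm:main} and the inequality $\log(1+y)\le y$ give geometric convergence:
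\[
\KL(p_*\|p_t)\le\frac{1-a_0}{a_0}\big(1-c(1-e^{-\Delta})\big)^t .
\]

\xhdr{Mixture of Gaussians}
One experiment of \citet{ferbach2024} uses the reward $r(x)=-\gamma\max\{0,\|x-x_*\|-r_{\min}\}$ on $\sR^2$, with $\gamma,r_{\min}>0$. This reward has no gap and is unbounded below. The set $M$ is a disc, and $\{0<r_*-r\le\varepsilon\}$ is an annulus of width $\varepsilon/\gamma$ around it. If $p_0$ is continuous and positive, Proposition~\ref{prop:rates} applies with $\alpha=1$. The exact loop~\eqref{eq:update} therefore satisfies $\KL(p_*\|p_t)=\Theta(1/t)$ for every fixed $K\ge2$.

\section{Conclusion and open questions}

The curated loop converges because the maximizers never lose mass, and their presence among the rivals puts every other point at a disadvantage that does not fade with time. We chose the constant $c=a_0/K^2$ to keep the proof short. It is wasteful for large $K$, since the limit $K\to\infty$ corresponds to $c=1$, and we leave its optimal value open. The argument also relies on the multiplicative form of~\eqref{eq:update}. It would be interesting to find an equally direct comparison when real data is mixed in, or when each model is fitted to finitely many samples.

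\begin{thebibliography}{99}

\bibitem[Alemohammad et~al.(2024)]{alemohammad2024}
S.~Alemohammad, J.~Casco-Rodriguez, L.~Luzi, A.~I. Humayun, H.~Babaei, D.~LeJeune, A.~Siahkoohi, and R.~G. Baraniuk.
Self-consuming generative models go MAD. \emph{ICLR}, 2024.

\bibitem[Bertrand et~al.(2024)]{bertrand2024}
Q.~Bertrand, A.~J. Bose, A.~Duplessis, M.~Jiralerspong, and G.~Gidel.
On the stability of iterative retraining of generative models on their own data. \emph{ICLR}, 2024.

\bibitem[Bradley and Terry(1952)]{bradley1952}
R.~A. Bradley and M.~E. Terry.
Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 1952.

\bibitem[Falahati et~al.(2026)]{falahati2026}
A.~Falahati, M.~Mohammadi Amiri, K.~Larson, and L.~Golab.
Curated synthetic data doesn't have to collapse: A theoretical study of generative retraining with pluralistic preferences. \emph{ICML}, 2026. arXiv:2605.07724.

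\bibitem[Ferbach et~al.(2024)]{ferbach2024}
D.~Ferbach, Q.~Bertrand, A.~J. Bose, and G.~Gidel.
Self-consuming generative models with curated data provably optimize human preferences. \emph{NeurIPS}, 2024. arXiv:2407.09499.

\bibitem[Hofbauer and Sigmund(1998)]{hofbauer1998}
J.~Hofbauer and K.~Sigmund.
\emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\bibitem[Luce(1959)]{luce1959}
R.~D. Luce.
\emph{Individual Choice Behavior: A Theoretical Analysis}. Wiley, 1959.

\bibitem[Shumailov et~al.(2023)]{shumailov2023}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, Y.~Gal, N.~Papernot, and R.~Anderson.
The curse of recursion: Training on generated data makes models forget. arXiv:2305.17493, 2023.

\bibitem[Wei et~al.(2026)]{wei2026}
X.~Wei, T.~Xie, D.~Zhu, and X.~Zhang.
Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415, 2026.

\bibitem[Zhang and M\"uhlenbein(2004)]{zhang2004}
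Q.~Zhang and H.~M\"uhlenbein.
On the convergence of a class of estimation of distribution algorithms. \emph{IEEE Transactions on Evolutionary Computation}, 2004.

\bibitem[Zhao et~al.(2025)]{zhao2025}
H.~Zhao, J.~Fu, and T.~Pham.
Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\mainthm*

\begin{proof}
Since $0<S_t\le K-1$, we have $1\le h_t(1)\le K$. Integrating~\eqref{eq:update} over $M$ gives $a_{t+1}=a_th_t(1)\ge a_t$, so $\E[S_t]\ge\E_{p_t}[w]\ge a_t\ge a_0$. For $0<u\le1$, both factors in the denominator below are at most $K$, and therefore
\begin{equation}\label{eq:key}
h_t(1)-h_t(u)=(1-u)\,\E\left[\frac{KS_t}{(1+S_t)(u+S_t)}\right]\ge(1-u)\frac{a_0}{K}\ge c\,(1-u)\,h_t(1).
\end{equation}
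That is, $h_t(u)/h_t(1)\le1-c+cu$. Iterating~\eqref{eq:update}, we get
\begin{equation}\label{eq:ratio}
\frac{p_t}{a_t}=\frac{p_0}{a_0}\prod_{s=0}^{t-1}\frac{h_s(w)}{h_s(1)}\le\frac{p_0}{a_0}\,(1-c+cw)^t .
\end{equation}
On $M$, the equality in~\eqref{eq:ratio} reads $p_t=a_tp_*$, so $\KL(p_*\|p_t)=\log(1/a_t)$. Integrating the inequality over the whole space gives
\[
\frac1{a_t}\le\frac{\E_{p_0}\big[(1-c+cw)^t\big]}{a_0}.
\]
The functions $(1-c+cw)^t$ take values in $[0,1]$ and converge pointwise to $\one_M$. By dominated convergence, the right-hand side tends to $1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reward}}

\rewardprop*

\begin{proof}
Let $m_t:=\E_{p_t}[w]$, $W_i:=w(x_i)$ and $T:=W_1+\dots+W_K\le K$. By~\eqref{eq:choice},
\[
m_{t+1}-m_t=\E\left[\frac{\sum_iW_i^2}{T}-\frac TK\right]
=\E\left[\frac{\sum_{i<j}(W_i-W_j)^2}{KT}\right]\ge\frac{K-1}{K}\Var_{p_t}[w].
\]
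Multiplying by $e^{r_*}$ gives the first claim. In particular, $\E[S_t]\ge m_t\ge m_0>0$.

Put $c':=m_0/K^2$. As in~\eqref{eq:key}, for $0<u\le v\le1$,
\[
h_t(v)-h_t(u)=(v-u)\,\E\left[\frac{KS_t}{(v+S_t)(u+S_t)}\right]\ge c'(v-u)\,h_t(v).
\]
Hence the product $f_t:=h_0\cdots h_{t-1}$ is nondecreasing and satisfies $f_t(u)\le f_t(v)(1-c'(v-u))^t$. Fix $v\in(0,1)$, so that $\sP_0(w\ge v)>0$ by Assumption~\ref{ass:bounded}. Since $p_t=p_0f_t(w)$ has total mass $1$, we have $f_t(v)\le1/\sP_0(w\ge v)$. By dominated convergence,
\[
\sP_t(w<v)\le\frac{\E_{p_0}\big[(1-c'(v-w))^t\,\one_{w<v}\big]}{\sP_0(w\ge v)}\xrightarrow{t\to\infty}0 .
\]
Thus $\liminf_t m_t\ge v$ for every $v<1$. It follows that $m_t\to1$ and $\Var_{p_t}[w]\le m_t-m_t^2\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rates}}

\ratesprop*

\begin{proof}
For $0<u\le1$ we have $u+S_t\le1+S_t$, so $h_t(u)\ge u\,h_t(1)$. The equality in~\eqref{eq:ratio} then gives $p_t/a_t\ge p_0w^t/a_0$. Integrating and taking logarithms proves the lower bound.

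Let $F(\varepsilon):=\sP_0(0<1-w\le\varepsilon)$. Since $1-e^{-y}\sim y$ as $y\to0$, the hypothesis gives $F(\varepsilon)=\Theta(\varepsilon^\alpha)$ as $\varepsilon\to0$. As $F\le1$, there is also a constant $C$ with $F(\varepsilon)\le C\varepsilon^\alpha$ for all $\varepsilon>0$. For $t\ge1$, Theorem~\ref{thm:main} and the inequality $1+y\le e^y$ give
\[
\KL(p_*\|p_t)\le\frac1{a_0}\E_{p_0}\big[e^{-ct(1-w)}\one_{w<1}\big]
=\frac1{a_0}\int_0^\infty e^{-s}F\Big(\frac{s}{ct}\Big)\,ds\le\frac{C\,\Gamma(\alpha+1)}{a_0\,(ct)^\alpha}.
\]
Conversely, for $t\ge2$ we have $\E_{p_0}[w^t]\ge a_0+(1-1/t)^tF(1/t)\ge a_0+F(1/t)/4$. Hence
\[
\KL(p_*\|p_t)\ge\log\Big(1+\frac{F(1/t)}{4a_0}\Big)=\Omega(t^{-\alpha}).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}

\noiseprop*

\begin{proof}
Redefine $h_t$, and define $g$, by
\[
h_t(u):=\E\left[\frac{Ku\,\xi_1}{u\,\xi_1+\sum_{j=2}^Kw(x_j)\,\xi_j}\right],\qquad
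g(u):=\E\left[\frac{Ku\,\xi_1}{u\,\xi_1+\sum_{j=2}^K\xi_j}\right].
\]
By symmetry among the candidates, $p_{t+1}=p_t\,h_t(w)$ and $g(1)=1$. Thus $1=g(1)\le h_t(1)\le K$, and $a_t\ge a_0$ as before. Both integrands are strictly increasing in $u$. So $g(u)<1$ for $u<1$, and we may bound $h_t(1)-h_t(u)$ from below by keeping only the event $x_2,\dots,x_K\in M$:
\[
h_t(1)-h_t(u)\ge a_t^{K-1}\big(1-g(u)\big)\ge\frac{a_0^{K-1}}{K}\big(1-g(u)\big)\,h_t(1),\qquad 0<u\le1 .
\]
Therefore~\eqref{eq:ratio} holds with $1-c+cw$ replaced by $\rho:=1-a_0^{K-1}(1-g(w))/K$. This function takes values in $[0,1]$ and equals $1$ exactly on $M$. As in Appendix~\ref{app:main}, we conclude that $\KL(p_*\|p_t)\le\log(\E_{p_0}[\rho^t]/a_0)\to0$.
\end{proof}

\end{document}
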